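# A Short Analysis of the Adaptive Sampling Gradient Method

Claude

*Autonomous unpublished manuscript*

### Work Complexity from a Vanishing Relative Error

**Abstract** The Adaptive Sampling Gradient Method (ASGM) of Hashemi, Pasupathy, and Taaffe minimizes a smooth function using an oracle whose gradient error decays like $n^{-\mu}$ in the effort $n$. Their main theorem asserts that the gradients converge to zero and that the work complexity is $\mathcal O(\epsilon^{-2-1/(\mu-\delta)})$, where $\delta>0$ is a slack built into the effort rule. We give a short proof based on the observation that this slack drives the *relative* gradient error to zero. True and approximate gradient norms then become interchangeable, and the effort per iteration is determined to first order. The proof allows a wider range of parameters and improves $\mathcal O$ to $o$. The original work bound tacitly requires the oracle's scaling function to stay bounded along the iterates. We show that it is false otherwise, and prove a version that holds without this requirement. The same argument gives the rates for backtracking line search and for strongly convex functions.

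**Keywords** Adaptive Sampling · Inexact Oracle · Work Complexity

## 1 INTRODUCTION

We study the problem

$$\underset{\mathbf x\in\mathbb R^d}{\text{minimize}}\ f(\mathbf x), \tag{P}$$

in which $f$ has an $L$-Lipschitz gradient and $f^*:=\inf f>-\infty$. Neither $f$ nor $\nabla f$ can be evaluated. For an effort $n\in\{1,2,\ldots\}$, a deterministic oracle such as quasi-Monte Carlo returns approximations $f(n;\mathbf x)$ and $g(n;\mathbf x)$. For all $\mathbf x$ and all $n\ge\bar n$, these obey

$$|f(n;\mathbf x)-f(\mathbf x)|\le\sigma\,\Gamma_f(\mathbf x)\,n^{-\alpha}, \tag{FE}$$

$$\|g(n;\mathbf x)-\nabla f(\mathbf x)\|\le\sigma\,\Gamma_g(\mathbf x)\,n^{-\mu}, \tag{GE}$$

where

1. the constants $\sigma$ and $\bar n$ are not known to the algorithm;
2. the scaling functions $\Gamma_f,\Gamma_g\ge1$ are known and continuous;
3. the decay rates $\alpha>0$ and $\mu=\mu(\alpha)>0$ are known.

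This is the setting of Hashemi, Pasupathy, and Taaffe [8], with their several unknown constants merged into one. Our aim is a simple proof of their main result, [8, Theorem 1]. Only the line search uses (FE).

### 1.1 Terminology, Notation, and Convention

Norms are Euclidean, and $a_k\sim b_k$ means $a_k/b_k\to1$. Asymptotic notation refers to $k\to\infty$ along a given run. The class of functions with $L$-Lipschitz gradient is $C_L^{1,1}$, and $\mathcal S_{\lambda,L}^{1,1}$ consists of its $\lambda$-strongly convex members.

Throughout, $\theta>0$ and $\delta\in(0,\mu)$ are constants, $\{\eta_k\}$ is a positive sequence with $\eta_k\to\infty$, and

$$p:=\mu-\delta.$$

### 1.2 Related Literature

Gradient methods with a bounded relative error go back to Polyak [13] and Carter [4]. Byrd et al. [3] used such a condition to select sample sizes, and [2] is a recent survey of inexact oracles.

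Several methods tighten an absolute error bound until it is small relative to the computed gradient [1, 9, 10]. The closest to our treatment is that of Khanh, Mordukhovich, and Tran [9]. Their Theorem 3.2 contains the standard descent computation (5) below, and their Remark 3.1 bounds the number of refinements by a triangle inequality. These methods know their error bound, whereas ASGM compensates for the unknown $\sigma$ through $\delta$ and $\eta_k$. We know of no proof of [8, Theorem 1] besides the original.

We keep the outline of [8], which is to telescope a descent inequality and then bound the cost of each iteration. Two further devices are classical. Bounding a stopping time through the last rejected sample size is the argument of Chow and Robbins [5]. It is also used in [8], and [7] discusses sequential sampling within recursions. The fact that a decreasing summable sequence is $o(1/k)$ is due to Olivier [12]. Gratton, Sim, and Toint [6] have shown that many nonconvex complexity bounds likewise improve from $\mathcal O$ to $o$.

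Our contribution is in the use of the slack. In [8], the spare factor $n^{-\delta}$ absorbs $\sigma$ and is then discarded. Keeping it removes most of the subsequent calculation.

### 1.3 Summary of the Algorithm and Main Results

*Fixed step ASGM* starts from $\mathbf x_1$ and iterates

$$\mathbf x_{k+1}=\mathbf x_k-\beta\mathbf g_k,\qquad \mathbf g_k:=g(n_k;\mathbf x_k), \tag{ASGM}$$

$$n_k:=\min\{n\ge\eta_k:\ \Gamma_g(\mathbf x_k)\,n^{-p}\le\theta\,\|g(n;\mathbf x_k)\|\}. \tag{SS}$$

By (GE), $n_k$ is finite whenever $\nabla f(\mathbf x_k)\ne0$, so the method can stall only at a critical point. As in [8], we consider infinite runs and measure work by $w_k:=\sum_{j\le k}n_j$. The *returned solution* is $\mathbf x_k^*:=\mathbf x_{k^*(k)}$, where $k^*(k)$ is the largest index $j\le k$ that minimizes $\|\mathbf g_j\|$.

Theorem 1 of [8] assumes that $\beta\le1/L$, $\theta<1/2$, $\eta_k=\mathcal O(k^{1/(2p)})$, and that $g$ never vanishes. It makes three convergence assertions, gives a bound on $n_k$, and concludes that

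$$\sup_k\ w_k\,\|\nabla f(\mathbf x_k^*)\|^{2+1/p}<\infty. \tag{1}$$

Theorem 1 below proves the first four assertions under weaker hypotheses.

The fifth assertion needs a correction. Between its displays (47) and (48), the proof in [8] takes a multiple of $\Gamma_g(\mathbf x_k)^{1/p}$ to be bounded, by appeal to continuity. The iterates can escape to infinity, however, and then (1) can fail. We prove a work bound that is valid for every run. When $\{\Gamma_g(\mathbf x_k)\}$ is bounded, it gives (1) and shows that the sequence in (1) tends to zero.

**Table 1** The two proofs of the main theorem.

| | Proof in [8], displays (19)–(49) | Present proof |
|---|---|---|
| Relative gradient error | at most $\theta$ | tends to $0$ |
| True versus approximate norms | factors $1\pm\theta$ tracked at each passage | asymptotically equal |
| Effort per iteration | two bounds with auxiliary constants | one asymptotic formula |
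| Convergence at $\mathbf x_k^*$ | separate chain of inequalities | immediate from $k^*(k)\to\infty$ |
| Restrictions | $\beta\le1/L$, $\theta<1/2$, $g\neq0$ | $\beta<2/L$ |

Theorems 2 and 3 recover the remaining ASGM rates in [8, Table 1]. For these companion results we do not reproduce the explicit constants and iteration thresholds of [8].

### 1.4 Paper Organization

Section 2 gives the counterexample to (1). The proof of the main theorem consists of Section 3 and the first proof in Section 4.1. The rest of Section 4 treats line search and strong convexity, and Section 5 concludes.

## 2 A Motivating Example

Let $d=1$, and let $f(x)=1/x$ for $x\ge1$ and $f(x)=2-x$ for $x<1$. This function is positive, convex, and in $C_2^{1,1}$. Take

$$\Gamma_g(x)=1+|x|^{5p},\qquad g(n;x)=f'(x)-\Gamma_g(x)\,n^{-\mu}.$$

Then $g<0$ everywhere, and (GE) holds with equality for $\sigma=1$. Run the method from $x_1=1$ with $\beta=1/2$, any $\theta<1/2$, and $\eta_k=\log(k+1)$. All hypotheses of [8, Theorem 1] are met.

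The iterates increase, and (SS) gives $|g_k-f'(x_k)|\le\theta|g_k|$. Hence $x_k^{-2}\le|g_k|\le2x_k^{-2}$, so $x_k\to\infty$ and $g_k\to0$. Since $g_k\neq0$, we have $x_k^*=x_k$ for infinitely many $k$. The rule (SS) also gives

$$n_k\ge\left(\frac{\Gamma_g(x_k)}{\theta|g_k|}\right)^{1/p}\ge x_k^{5+2/p}.$$

For infinitely many $k$, therefore,

$$w_k\,|f'(x_k^*)|^{2+1/p}\ \ge\ x_k^{5+2/p}\,x_k^{-4-2/p}=x_k,$$

and (1) fails. A work bound that covers every run must account for the growth of $\Gamma_g(\mathbf x_k)$.

## 3 The Gradient Approximator

The following lemma describes what a rule of the form (SS) delivers and what it costs. The points $\mathbf x_k$ in it are arbitrary. For (SS) itself, take $q=p$, $\kappa=\theta$, and $b_k=\Gamma_g(\mathbf x_k)/\theta$.

**Lemma 1** (Accuracy and Effort) *Let $0<q\le p$, $\kappa>0$, and $b_k\ge\Gamma_g(\mathbf x_k)/\kappa$. Suppose that*

$$n_k:=\min\{n\ge\eta_k:\ b_k\,n^{-q}\le\|g(n;\mathbf x_k)\|\} \tag{2}$$

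*is finite for each $k$. Then $\mathbf g_k:=g(n_k;\mathbf x_k)$ is nonzero, and*

$$\|\mathbf g_k-\nabla f(\mathbf x_k)\|=o(\|\mathbf g_k\|),\qquad n_k\sim M_k:=\max\big(\eta_k,\ (b_k/\|\mathbf g_k\|)^{1/q}\big). \tag{3}$$

*Proof* By (2), $\mathbf g_k\ne0$ and $n_k\ge M_k$. Put $\varepsilon_k:=\sigma\kappa\,\eta_k^{-\delta}\to0$, and let $k$ be so large that $\eta_k\ge\bar n$ and $\varepsilon_k<1$. By (GE),

$$\|g(n;\mathbf x_k)-\nabla f(\mathbf x_k)\|\le\varepsilon_k\,b_k\,n^{-q}\qquad\text{for all }n\ge\eta_k. \tag{4}$$

At $n=n_k$ the right side is at most $\varepsilon_k\|\mathbf g_k\|$, which proves the first relation in (3).

The integer $n=n_k-1$ either lies below $\eta_k$ or fails the test in (2). In the second case, (4) and the triangle inequality give

$$(1-\varepsilon_k)\|\mathbf g_k\|\le\|\nabla f(\mathbf x_k)\|\le(1+\varepsilon_k)\,b_k\,n^{-q}.$$

In both cases $n_k-1\le\big(\tfrac{1+\varepsilon_k}{1-\varepsilon_k}\big)^{1/q}M_k$. Since $M_k\to\infty$, the second relation follows. □

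We also need the usual descent estimate. Every $f\in C_L^{1,1}$ satisfies $f(\mathbf x+\mathbf h)\le f(\mathbf x)+\nabla f(\mathbf x)^T\mathbf h+\frac L2\|\mathbf h\|^2$ [11, Lemma 1.2.3]. If $\|\mathbf v-\nabla f(\mathbf x)\|\le\varepsilon\|\mathbf v\|$, then $\nabla f(\mathbf x)^T\mathbf v\ge(1-\varepsilon)\|\mathbf v\|^2$ by Cauchy–Schwarz. Hence, for $s>0$,

$$f(\mathbf x)-f(\mathbf x-s\mathbf v)\ \ge\ s\,(1-\varepsilon-Ls/2)\,\|\mathbf v\|^2. \tag{5}$$

## 4 Analysis of the Adaptive Sampling Gradient Method

### 4.1 Convergence and Work Complexity when $f\in C_L^{1,1}$

**Theorem 1 (Fixed Step ASGM for $f\in C_L^{1,1}$)** *Let $f\in C_L^{1,1}$ be bounded below, $0<\beta<2/L$, and $\eta_k=\mathcal O(k^{1/(2p)})$. Put $c_k:=(\Gamma_g(\mathbf x_k)/\theta)^{1/p}$. Then:*

1. $\|\nabla f(\mathbf x_k)\|\to0$.
2. $k^*(k)\to\infty$.
3. $\|\nabla f(\mathbf x_k^*)\|\to0$.
4. $n_k\le(1+o(1))\,c_k\,\|\nabla f(\mathbf x_k^*)\|^{-1/p}$.
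5. $w_k\,\|\nabla f(\mathbf x_k^*)\|^{2+1/p}=o\big(\frac1k\sum_{j\le k}c_j\big)$. *In particular, if $\{c_k\}$ is bounded, the left side tends to zero and (1) holds.*

*Proof* By Lemma 1 and (5), there is a constant $a>0$ such that, for large $k$,

$$\begin{gathered}\|\nabla f(\mathbf x_k)\|\sim\|\mathbf g_k\|,\qquad f(\mathbf x_k)-f(\mathbf x_{k+1})\ge a\|\mathbf g_k\|^2,\\ n_k\le(1+o(1))\max\big(\eta_k,\ c_k\|\mathbf g_k\|^{-1/p}\big).\end{gathered} \tag{6}$$

As $f$ is bounded below, telescoping gives $\sum_k\|\mathbf g_k\|^2<\infty$. The positive numbers $\|\mathbf g_k\|$ thus tend to zero. Each is eventually undercut by a later one, so $k^*(k)\to\infty$. Assertions 1–3 follow, and so does

$$m_k:=\min_{j\le k}\|\mathbf g_j\|\sim\|\nabla f(\mathbf x_k^*)\|.$$

At least $k/2$ indices lie in $(k/2,k]$, so

$$k\,m_k^2\le2\sum_{j>k/2}\|\mathbf g_j\|^2\to0. \tag{7}$$

Hence $\eta_k=\mathcal O(k^{1/(2p)})=o(m_k^{-1/p})$. Since $\inf_kc_k>0$ and $\|\mathbf g_k\|\ge m_k$, the last relation in (6) yields $n_k\le(1+o(1))\,c_k\,m_k^{-1/p}$. This is assertion 4.

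In particular, a single constant $C$ satisfies $n_j\le Cc_jm_j^{-1/p}\le Cc_jm_k^{-1/p}$ for all $j\le k$. Summing over $j$ gives

$$w_k\,m_k^{2+1/p}\le C\,(k\,m_k^2)\cdot\frac1k\sum_{j\le k}c_j,$$

and assertion 5 follows from (7). □

Assertion 4 implies the fourth assertion of [8, Theorem 1] with its stated constant. That assertion reads $n_k\le(1+c_0(\mathbf x_k))\|\nabla f(\mathbf x_k^*)\|^{-1/p}$ for large $k$, where $\theta<1/2$ and, by [8, (21)–(22)],

$$\frac{c_0(\mathbf x_k)}{c_k}=\Big(1-\frac{\theta}{1-\theta}\,(1-\eta_k^{-1})^{-p}\Big)^{-1/p}\longrightarrow\Big(\frac{1-\theta}{1-2\theta}\Big)^{1/p}>1.$$

The sequence $\{c_k\}$ is bounded if $\Gamma_g$ is bounded. It is also bounded if $f$ has bounded sublevel sets, because $f(\mathbf x_k)$ eventually decreases and $\Gamma_g$ is continuous.

We turn to *backtracking line search ASGM*, which does not require knowledge of $L$. Fix $s_0>0$, $\gamma\in(0,1)$, and $c_F\in(0,1/2)$. This range includes the choice of $c_F$ in [8]. Put $\Lambda:=\max(\Gamma_g,\sqrt{\Gamma_f})$, and take $\delta$ small enough that

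$$q:=\min(\alpha/2,\mu)-\delta>0.$$

Following [8], we assume for this flavor that no iterate is exactly critical.

> **Algorithm 1** (Line search of [8] at $\mathbf x_k$) For $s=s_0,\gamma s_0,\gamma^2s_0,\ldots$, compute
>
> $$\nu_s:=\min\{n\ge\eta_k:\ \Lambda(\mathbf x_k)\,n^{-q}\le\theta\sqrt s\,\|g(n;\mathbf x_k)\|\},$$
>
> $$\mathbf v_s:=g(\nu_s;\mathbf x_k),\qquad\mathbf y_s:=\mathbf x_k-s\mathbf v_s,$$
>
> $$\nu_s^+:=\min\{n\ge\eta_k:\ \sqrt{\Gamma_f(\mathbf y_s)}\,n^{-(\alpha-\delta)/2}\le\theta\sqrt s\,\|\mathbf v_s\|\}.$$
>
> Accept the first $s$ for which
>
> $$f(\nu_s;\mathbf x_k)-f(\nu_s^+;\mathbf y_s)\ge c_F\,s\,\|\mathbf v_s\|^2. \tag{8}$$
>
> Set $\mathbf g_k:=\mathbf v_s$ and $\mathbf x_{k+1}:=\mathbf y_s$. The effort $n_k$ is the sum of $\nu_s+\nu_s^+$ over all trials.

Let $I$ be the least positive integer with $\underline s:=\gamma^{I-1}s_0\le1/L$. Let $\Lambda_k$ be the largest of $\Lambda(\mathbf x_k)$ and the values $\sqrt{\Gamma_f(\mathbf y_s)}$ met during iteration $k$.

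**Theorem 2 (Backtracking Line Search ASGM for $f\in C_L^{1,1}$)** *Let $f\in C_L^{1,1}$ be bounded below and $\eta_k=\mathcal O(k^{1/(2q)})$. Then:*

1. *Every line search terminates, and for large $k$ it makes at most $I$ trials.*
2. *The five assertions of Theorem 1 hold with $q$ in place of $p$ and $c_k:=2I\big(\Lambda_k/(\theta\sqrt{\underline s})\big)^{1/q}$.*

*Proof* Consider a trial with $\nu:=\min(\nu_s,\nu_s^+)\ge\bar n$. Since $q\le\mu-\delta$, (GE) gives

$$\|\mathbf v_s-\nabla f(\mathbf x_k)\|\le\sigma\theta\sqrt{s_0}\,\nu^{-\delta}\|\mathbf v_s\|.$$

Since $2q\le\alpha-\delta$, (FE) shows that each function value in (8) has error at most $\sigma\theta^2\nu^{-\delta}s\|\mathbf v_s\|^2$. By (5) and $0<c_F<1/2$, two facts hold once $\nu$ exceeds a threshold that is independent of $k$ and $s$:

- (a) a trial with $s\le1/L$ is accepted;
- (b) an accepted trial lowers $f$ by at least $\frac12c_Fs\|\mathbf v_s\|^2$.

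For fixed $k$, the sequence $g(\cdot\,;\mathbf x_k)$ is bounded and $\Lambda,\Gamma_f\ge1$, so $\nu\to\infty$ as $s\to0$. The search therefore terminates by (a). For large $k$, every trial is above the threshold because $\nu\ge\eta_k$. Then (a) limits the search to $I$ trials, and (b) gives

$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ge\tfrac12c_F\,\underline s\,\|\mathbf g_k\|^2.$$

For each of the $I$ step sizes $s\ge\underline s$, apply Lemma 1 with $\kappa=\theta\sqrt s$ and $b_k=\Lambda(\mathbf x_k)/\kappa$. It gives $\|\mathbf v_s\|\sim\|\nabla f(\mathbf x_k)\|\sim\|\mathbf g_k\|$ and

$$\nu_s\le(1+o(1))\max\Big(\eta_k,\ \big(\Lambda_k/(\theta\sqrt{\underline s}\,\|\mathbf g_k\|)\big)^{1/q}\Big).$$

For the steps that are tried, $\nu_s^+$ obeys the same bound directly from its definition, because $(\alpha-\delta)/2\ge q$. Adding at most $2I$ efforts, we obtain (6) with $q$ in place of $p$ and $2I\eta_k$ in place of $\eta_k$. From (6) onward, the proof of Theorem 1 applies unchanged. □

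Here too, bounded sublevel sets make $\{c_k\}$ bounded. The iterates are then bounded, and $\|\mathbf y_s-\mathbf x_k\|\le s_0\|\mathbf v_s\|\to0$.

### 4.2 Convergence and Work Complexity when $f\in\mathcal S_{\lambda,L}^{1,1}$

A function $f\in\mathcal S_{\lambda,L}^{1,1}$ has bounded sublevel sets and satisfies the standard inequalities [11, Section 2.1]

$$2\lambda\,(f(\mathbf x)-f^*)\le\|\nabla f(\mathbf x)\|^2\le2L\,(f(\mathbf x)-f^*). \tag{9}$$

These turn the sum of the efforts into a geometric series.

**Theorem 3 (ASGM for $f\in\mathcal S_{\lambda,L}^{1,1}$)** *Let $f\in\mathcal S_{\lambda,L}^{1,1}$ and $\log\eta_k=o(k)$. For fixed step ASGM with $0<\beta<2/L$, there are $\rho\in(0,1)$ and $\chi_\ell,\chi_u\in(0,\infty)$ such that, for large $k$:*

1. $f(\mathbf x_{k+1})-f^*\le\rho^2\,(f(\mathbf x_k)-f^*)$.
2. $\|\nabla f(\mathbf x_k)\|=\mathcal O(\rho^k)$.
3. $\chi_\ell\,\|\nabla f(\mathbf x_k)\|^{-1/p}\le n_k\le w_k\le\chi_u\,\|\nabla f(\mathbf x_k)\|^{-1/p}$.

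*The same holds for backtracking line search ASGM with $q$ in place of $p$.*

*Proof* For both flavors, (6) and the boundedness of $\{c_k\}$ were obtained without any upper bound on $\eta_k$. We write $p$ for the relevant exponent.

By (6) and (9), $f(\mathbf x_k)-f(\mathbf x_{k+1})\ge a\lambda(f(\mathbf x_k)-f^*)$ for large $k$. This proves assertion 1. For large $k$, the same relations place $\|\mathbf g_k\|^2$ within constant factors of $f(\mathbf x_k)-f^*$. Hence

$$\|\mathbf g_k\|\le C\rho^{k-j}\|\mathbf g_j\|\qquad\text{for all }j\le k,$$

where $C$ is enlarged to cover the finitely many early indices, using $\mathbf g_j\ne0$. Taking $j=1$ proves assertion 2. Together with (6), the display also gives a constant $C'$ with

$$w_k\|\mathbf g_k\|^{1/p}\le C'\sum_{j\le k}\big(\eta_j\,\rho^{k/p}+\rho^{(k-j)/p}\big).$$

The right side is bounded because $\log\eta_k=o(k)$. Finally, the effort rule gives $n_k\|\mathbf g_k\|^{1/p}\ge\kappa^{-1/p}$, with $\kappa=\theta$ for a fixed step and $\kappa=\theta\sqrt{s_0}$ for the line search. Since $\|\mathbf g_k\|\sim\|\nabla f(\mathbf x_k)\|$, assertion 3 follows. □

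As printed, Theorems 3 and 4 of [8] bound the growth of $\eta_k$ only from below, but some upper bound is necessary. With $f(x)=x^2/2$, an exact oracle, $x_1=1$, $\beta=1/2$, and $\eta_k=k!$, we get $w_k|f'(x_k)|^{1/p}\ge k!\,2^{(1-k)/p}\to\infty$. Our condition admits every sequence of polynomial growth.

## 5 Concluding Remarks

The main theorem on ASGM follows from Lemma 1 and a telescoping sum, once the factor $n^{-\delta}$ is retained. We close with three comments.

1. The parameter $\theta$ plays no part in eventual descent. Asymptotically it sets only the leading constant in the effort, which explains why the restriction $\theta<1/2$ can be dropped.

2. Like the results of [8], ours are asymptotic and their constants depend on an initial segment of the run. For a fixed step, the relative error is at most $\sigma\theta\,\eta_k^{-\delta}$ once $\eta_k\ge\bar n$. A smaller $\delta$ improves the exponent but may lengthen that segment.

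3. Assertion 5 of Theorem 1 gives rates for unbounded scaling functions too. Suppose $\Gamma_g(\mathbf x)\le C(1+\|\mathbf x\|)^t$ with $t\ge0$. Cauchy–Schwarz and $\sum_k\|\mathbf g_k\|^2<\infty$ give $\|\mathbf x_k\|=\mathcal O(\sqrt k)$, so $\max_{j\le k}c_j=\mathcal O(m_k^{-t/p})$ by (7). Hence $w_k\|\nabla f(\mathbf x_k^*)\|^{2+(1+t)/p}\to0$, whether or not the iterates stay bounded.
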